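# The largest mass of a moving Dirac source in a two-dimensional equation with exponential nonlinearity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The planar equation $-\Delta y+e^y-1=f_0+\eta\delta_{x_1}$ is solvable only if $\eta\le4\pi$. We ask how much more mass a point source can carry if it moves, the state being governed by the corresponding heat equation. The motion is limited by bounds $q_1\ge q_2\ge0$ on the mean quadratic variations of the two coordinates of the path. We prove that the supremum of the admissible constant masses is comparable, with absolute constants, to $(1+q_1)^{1/2}(1+q_2)$. For equal bounds $q$ it therefore grows like $q^{3/2}$. This order is attained by Hilbert's space-filling curve, whereas Brownian motion gives only the order $q$. For small bounds, the supremum is $4\pi+\pi(q_1+q_2)+O(q_1^2)$, and Brownian motion is optimal to first order. The upper estimate rests on a multiscale inequality for the heat energy of an arbitrary Borel path.

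## 1 Introduction

An exponential absorption term can balance only a limited concentration of mass. By a theorem of Vázquez [19] (see also [2, 3]), the Dirichlet problem for

$$-\Delta y+(e^y-1)=f_0+\sum_{i=1}^k\eta_i\delta_{x_i}\tag{1.1}$$

in a bounded planar domain, with distinct points $x_i$, is solvable exactly when all $\eta_i\le4\pi$.

In optimal control, Dirac measures describe point actuators. Semilinear problems with polynomial growth are treated in [5, 14], and optimal measures for general absorption terms are obtained in [15]. Nhu [11] studied the control of (1.1) through the masses $\eta_i$, and countably many sources are considered in [12]. In these two works the number $4\pi$ is a constraint imposed by the equation itself, and the actuators are at rest. This suggests the question studied here: *can the constraint be relaxed by moving the actuator, and which motion relaxes it most?*

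We pose the question for the heat equation whose stationary form is (1.1). Moving singularities of the linear heat equation were studied by Takahashi and Yanagida [18] and, for paths of fractional Brownian type, in [6]. Okada and Yanagida [13] showed that very rough motion of the pole of a Hardy potential enlarges the range of solvability. For exponential absorption, the closest result we know is that of Nguyen [10]. It gives existence when the parabolic density of the source measure is small. On a $\frac12$-Hölder path with constant $L$, a mass $\eta$ has density at least $c\eta/(1+L^2)$, so such a condition cannot reach masses of larger order than $1+L^2$.

We show that the true order, for the best path with Hölder constant $L$, is $(1+L)^3$. More generally, we determine up to absolute factors the largest constant mass under separate bounds on the quadratic variations of the two coordinates. Hilbert's curve attains this order. Brownian motion, whose critical mass we compute exactly, is optimal to first order for small bounds, but loses an unbounded factor when both bounds are large. The best constants for large bounds are not determined.

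The proof first reduces solvability to a bound on the heat potential of the source along its own path. This step adapts the exponential integrability method of [4, 11, 19]. The main difficulty is to bound that potential from below for every path. We show that, if the potential is small, then on most scales the heat deposited during consecutive time intervals behaves like a family of indicator functions of disjoint sets. For indicator functions, the *squared* $L^2$-distance to a translate is subadditive, a classical property of covariograms (see [7]). An approximate form of this property, together with randomly shifted dyadic grids as in [9], gives the sharp exponent. The Brownian computation has a counterpart for collisions of planar random walks in [8].

Section 2 formulates the problem and the results. Section 3 contains the estimates for heat potentials, Section 4 treats the state equation, and Section 5 proves the main results. An appendix records a property of Brownian paths.

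**Notation.** We write $p_s(x)=(4\pi s)^{-1}e^{-|x|^2/4s}$ and $r^\pm=\max\{\pm r,0\}$. The coordinates of a path $\gamma$ are $\gamma^1,\gamma^2$. Unless stated otherwise, $c$ and $C$ denote positive absolute constants, which may change from line to line.

## 2 Problem setting and main results

Let $\Omega\subset\mathbb R^2$ be a bounded Lipschitz domain with boundary $\Gamma$, and let $\Omega_T=(0,T)\times\Omega$. Let $\gamma_1,\dots,\gamma_k:(0,T)\to\Omega$ be Borel paths whose values are distinct for a.e. $t$. For $f_0\in L^1(\Omega_T)$ and $\eta_i\in L^1(0,T)$, the state equation is

$$\begin{cases}\partial_ty-\Delta y+(e^y-1)=f_0+\sum_{i=1}^k\eta_i(t)\delta_{\gamma_i(t)}&\text{in }\Omega_T,\\ y=0&\text{on }(0,T)\times\Gamma,\\ y(0)=0&\text{in }\Omega.\end{cases}\tag{2.1}$$

Let $\mathcal X$ be the space of data $\mu_t=h(t,\cdot)\,dx+\sum_i\eta_i(t)\delta_{\gamma_i(t)}$ with $h\in L^1(\Omega_T)$ and $\eta_i\in L^1(0,T)$. Its norm is $\|\mu\|_{\mathcal X}=\int_0^T|\mu_t|(\Omega)\,dt$. With $p^\Omega$ the Dirichlet heat kernel, put

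$$\mathcal G\mu(t,x)=\int_0^t\int_\Omega p_s^\Omega(x,x')\,\mu_{t-s}(dx')\,ds .$$

A *solution* with datum $\mu\in\mathcal X$ is a function $y\in L^1(\Omega_T)$ such that $e^y\in L^1(\Omega_T)$ and $y=\mathcal G[\mu-(e^y-1)]$.

For a Borel path $\gamma:(0,T)\to\mathbb R^2$, define

$$A_\gamma(t,\epsilon)=\int_\epsilon^t\exp\Big(-\frac{|\gamma(t)-\gamma(t-s)|^2}{4s}\Big)\frac{ds}s,\qquad \theta_\gamma(t)=\limsup_{\epsilon\to0^+}\frac{A_\gamma(t,\epsilon)}{\ln(1/\epsilon)},$$

where $A_\gamma(t,\epsilon)=0$ for $t\le\epsilon$. Then $0\le\theta_\gamma\le1$, and $\theta_\gamma=1$ for a source at rest. The following criterion is our starting point.

**Proposition 2.1.** *Equation (2.1) has at most one solution. A solution exists if and only if*

$$\eta_i(t)\,\theta_{\gamma_i}(t)\le4\pi\quad\text{for a.e. }t\in(0,T)\text{ and all }1\le i\le k.\tag{2.2}$$

For constant masses, the feasible set $(-\infty,4\pi]^k$ of [11] is thus replaced by the set given by

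$$\eta_i\le m(\gamma_i),\qquad m(\gamma):=\frac{4\pi}{\operatorname{ess\,sup}\theta_\gamma}\in[4\pi,\infty].$$

The conditions for different sources are independent, so it suffices to optimize one path. We measure the motion by the mean quadratic variations (compare [16])

$$Q_l(\gamma)=\limsup_{s\to0^+}\frac1{Ts}\int_s^T|\gamma^l(t)-\gamma^l(t-s)|^2\,dt,\qquad l=1,2,$$

and consider the problem

$$M(q_1,q_2):=\sup\{m(\gamma)\mid\gamma:(0,T)\to\Omega\text{ Borel},\ Q_1(\gamma)\le q_1,\ Q_2(\gamma)\le q_2\}.\tag{P}$$

**Theorem 2.2.** *Let $q_1\ge q_2\ge0$. Every Borel path $\gamma:(0,T)\to\mathbb R^2$ with $Q_l(\gamma)\le q_l$, $l=1,2$, satisfies*

$$\frac1T\int_0^T\theta_\gamma\,dt\ \ge\ \max\Big\{e^{-(q_1+q_2)/4},\ \frac c{(1+q_1)^{1/2}(1+q_2)}\Big\}.$$

We now state the solution of (P).

**Theorem 2.3.** *Let $q_1\ge q_2\ge0$.*

*(a) There holds*

$$c\,(1+q_1)^{1/2}(1+q_2)\le M(q_1,q_2)\le C\,(1+q_1)^{1/2}(1+q_2).$$

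*The lower bound is achieved by a rescaled Hilbert curve, folded into any prescribed closed square in $\Omega$ with sides parallel to the axes.*

*(b) There holds*

$$4\pi\sqrt{(1+q_1/2)(1+q_2/2)}\le M(q_1,q_2)\le4\pi e^{(q_1+q_2)/4}.$$

*The left-hand side is, almost surely, the exact value of $m$ for the path $(\sqrt{q_1}B^1,\sqrt{q_2}B^2)$ folded into such a square, where $B$ is a standard planar Brownian motion. In particular, $M(q_1,q_2)=4\pi+\pi(q_1+q_2)+O(q_1^2)$ as $q_1\to0$.*

For Hölder paths the bound holds pointwise in time.

**Corollary 2.4.** *Assume that $|\gamma_i(t)-\gamma_i(t')|\le L|t-t'|^{1/2}$ for all $t,t'$. If (2.1) is solvable, then $\eta_i(t)\le C(1+L)^3$ for a.e. $t$. Conversely, for every $L\ge0$, some path in $\Omega$ with this Hölder bound satisfies $m(\gamma)\ge c(1+L)^3$.*

**Remark 2.5.** Absolutely continuous paths, and Hölder paths with exponent above $\frac12$, have $Q_1=Q_2=0$. For them Theorem 2.2 gives $\theta_\gamma=1$ a.e., so the threshold remains $4\pi$. Motion along a segment ($q_2=0$) gives at best the order $(1+q_1)^{1/2}$, which Brownian motion attains. Motion in both directions gives $M(q,q)\asymp(1+q)^{3/2}$, against the Brownian value $4\pi+2\pi q$.

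## 3 Auxiliary results on heat potentials of moving Dirac measures

We use the elementary estimate

$$|p_{s+\epsilon}(x)-\mathbf 1_{\{s>\epsilon\}}p_s(x)|\le\frac{C\epsilon}{(s+\epsilon)^2},\qquad s,\epsilon>0,\tag{3.1}$$

which follows from $p_s\le1/(4\pi s)$ and $|\partial_sp_s|\le Cs^{-2}$.

### 3.1 The potential near the sources

For $\mu\in\mathcal X$ and $\epsilon\ge0$, set

$$U_\epsilon\mu(t,x)=\int_\epsilon^t\int_\Omega p_s(x-x')\,\mu_{t-s}(dx')\,ds,$$

with the value $0$ if $t\le\epsilon$.

**Lemma 3.1.** *Let $\mu\in\mathcal X$ have masses $\eta_1,\dots,\eta_k$. For a.e. $t$, every $i$, and $x=\gamma_i(t)$, we have, as $\epsilon\to0^+$,*

$$U_\epsilon\mu(t,x)=\frac{\eta_i(t)}{4\pi}A_{\gamma_i}(t,\epsilon)+o(\ln(1/\epsilon)),\tag{3.2}$$

$$\int_0^t\int_\Omega p^\Omega_{s+\epsilon}(x,x')\,\mu_{t-s}(dx')\,ds=U_\epsilon\mu(t,x)+O(1).\tag{3.3}$$

*Proof.* Let $h$ be the density of $\mu$. Take a Lebesgue point $t$ of all $\eta_j$, all $\gamma_j$, and $h:(0,T)\to L^1(\Omega)$, such that $d_j:=|x-\gamma_j(t)|>0$ for $j\ne i$. The remainder in (3.2) is $\frac1{4\pi}\int_\epsilon^tb(s)\,ds/s$, where

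$$b(s)=\int_\Omega e^{-|x-x'|^2/4s}\mu_{t-s}(dx')-\eta_i(t)e^{-|x-\gamma_i(t-s)|^2/4s}.$$

There holds

$$\begin{aligned}|b(s)|\le{}&\|h(t-s)-h(t)\|_{L^1(\Omega)}+\sum_j|\eta_j(t-s)-\eta_j(t)|+\int_\Omega e^{-|x-x'|^2/4s}|h(t,x')|\,dx'\\&+\sum_{j\ne i}|\eta_j(t)|\Big(e^{-d_j^2/16s}+\frac2{d_j}|\gamma_j(t-s)-\gamma_j(t)|\Big).\end{aligned}$$

Hence $\int_0^\delta|b|\,ds=o(\delta)$ as $\delta\to0^+$, and integration by parts gives (3.2).

By the maximum principle, $0\le p_s(x-x')-p_s^\Omega(x,x')\le C(x)$ for all $s>0$ and $x'\in\Omega$. We may therefore replace $p^\Omega$ by $p$ in (3.3). The kernel $\epsilon/(s+\epsilon)^2$ is decreasing in $s$ and has integral one. By (3.1), the remaining error is at most $C\sup_{0<\delta<t}\delta^{-1}\int_0^\delta|\mu_{t-s}|(\Omega)\,ds$, which is finite. ∎

The next estimate passes from bounds on the paths to exponential integrability in $\Omega_T$.

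**Proposition 3.2.** *Let $\lambda_t=\sum_i\eta_i(t)\delta_{\gamma_i(t)}$, where $\eta_i\ge0$, $\sum_i\eta_i\le K$, and all $\eta_i$ vanish outside a Borel set $E$. Assume that, for some $\beta\in(0,1)$ and $K'>0$,*

$$U_\epsilon\lambda(t,\gamma_i(t))\le\beta\ln(1/\epsilon)+K'\quad\text{for all }t\in E,\ 1\le i\le k,\ 0<\epsilon\le1.$$

*Then $\exp(U_0\lambda)\in L^1(\Omega_T)$.*

*Proof.* Here $C$ may depend on $K,K',T$. The bounds $p_s\le Cs^{-1}$, $|\nabla p_s|\le Cs^{-3/2}$, and $|\partial_sp_s|\le Cs^{-2}$ give

$$|U_\epsilon\lambda(t,x)-U_\epsilon\lambda(t',x')|\le C\big(|t-t'|/\epsilon+|x-x'|/\sqrt\epsilon\big).\tag{3.4}$$

For $j\ge0$, put

$$u_j=U_{2^{-j-1}}\lambda-U_{2^{-j}}\lambda,\qquad Z_j=\{(t,x)\in\Omega_T\mid u_j>(j+1)^{-2}\}.$$

Then $0\le u_j\le K$ and $\int_{\Omega_T}u_j\le C2^{-j}$, so $|Z_j|\le C(j+1)^22^{-j}$. Almost every point thus lies in only finitely many $Z_j$. Outside all of them, $U_0\lambda\le C$.

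Let $j$ be the last index with $(t,x)\in Z_j$. Then $U_0\lambda(t,x)\le U_{2^{-j}}\lambda(t,x)+C$. Since $u_j(t,x)>(j+1)^{-2}$, there are $i$ and $t'\in E$ with

$$0<t-t'\le2^{-j},\qquad|x-\gamma_i(t')|^2\le C2^{-j}\ln(j+2).$$

The hypothesis at $t'$ and (3.4) yield $U_0\lambda(t,x)\le\beta j\ln2+C\sqrt{\ln(j+2)}$. Consequently,

$$\int_{\Omega_T}e^{U_0\lambda}\le C|\Omega_T|+C\sum_{j\ge0}(j+1)^22^{-(1-\beta)j}e^{C\sqrt{\ln(j+2)}}<\infty.\qquad∎$$

### 3.2 A multiscale inequality

In this subsection, $\gamma:(0,1)\to\mathbb R^2$ is an arbitrary Borel path and $s_j=4^{-j}$. For $j\ge0$ and $a_1,a_2>0$, define

$$N_j(a_1,a_2)=\frac1{8\pi s_j\sqrt{a_1a_2}}\int_0^1\!\!\int_0^1\Big(1-\frac{|t-t'|}{s_j}\Big)^+\exp\Big(-\sum_{l=1}^2\frac{|\gamma^l(t)-\gamma^l(t')|^2}{8a_ls_j}\Big)dt\,dt',$$

and write $N_j(a)=N_j(a,a)$. Clearly,

$$0\le N_j(a_1,a_2)\le\frac1{8\pi\sqrt{a_1a_2}}.\tag{3.5}$$

Introduce on $\mathbb R\times\mathbb R^2$ the nonnegative measure

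$$d\varsigma=(2\pi)^{-3}\Big|\int_0^1e^{-i\tau t-i\xi\cdot\gamma(t)}dt\Big|^2d\tau\,d\xi,$$

and let $F(u)=\big(\sin(u/2)/(u/2)\big)^2\le\min\{1,4u^{-2}\}$. Fourier inversion and Fubini's theorem give

$$N_j(a_1,a_2)=\int s_jF(s_j\tau)\,e^{-2s_j(a_1\xi_1^2+a_2\xi_2^2)}\,d\varsigma.\tag{3.6}$$

In the same way, and then by (3.1),

$$\int\frac{2|\xi|^2e^{-\epsilon|\xi|^2}}{\tau^2+|\xi|^4}\,d\varsigma=\int_0^1\!\!\int_0^1p_{|t-t'|+\epsilon}(\gamma(t)-\gamma(t'))\,dt\,dt'\le C+\frac1{2\pi}\int_0^1A_\gamma(t,\epsilon)\,dt.\tag{3.7}$$

Finally, put

$$D_j=N_{j-1}(\tfrac14)-N_{j-1}(1)\ge0\quad(j\ge1),\qquad S_n=1+\sum_{j=1}^nD_j.$$

The following lemma is the central estimate. Formula (3.6) alone would give it only with $a$ in place of $\sqrt a$.

**Lemma 3.3.** *There is an absolute constant $C_0$ such that, for all $n\ge1$ and $a\ge1$,*

$$\sum_{j=0}^{n-1}\big[N_j(1)-N_j(a)\big]\le C_0\sqrt a\,S_n.\tag{3.8}$$

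*Proof.* *Step 1: Shifted grids.* For $\alpha\in[0,1)$, let $\mathcal I_j$ be the partition of $\mathbb R$ into the intervals $\alpha+s_j[r,r+1)$, $r\in\mathbb Z$. Each $J\in\mathcal I_{j-1}$ has four children in $\mathcal I_j$. Set

$$h_I(x)=\int_{I\cap(0,1)}p_{|I|}(x-\gamma(t))\,dt,\qquad H_j(x)=(h_I(x))_{I\in\mathcal I_j}\in\ell^2(\mathcal I_j).$$

For such vector fields, write $\|H\|^2=\int_0^1\int_{\mathbb R^2}|H(x)|^2\,dx\,d\alpha$. The set of $\alpha$ for which $t$ and $t'$ lie in the same interval of $\mathcal I_j$ has measure $(1-|t-t'|/s_j)^+$. The semigroup property therefore gives

$$N_j(1)=\|H_j\|^2,\qquad N_j(a)=\langle H_j,\,p_{2(a-1)s_j}*H_j\rangle\quad(a>1).\tag{3.9}$$

For $J\in\mathcal I_{j-1}$, let $\tilde h_J$ be the sum of $h_I$ over the children of $J$, and let $\tilde H_{j-1}=(\tilde h_J)_J$. Then

$$\|\tilde H_{j-1}\|^2=N_{j-1}(\tfrac14),\qquad H_{j-1}=p_{3s_j}*\tilde H_{j-1}.$$

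The multiplier $\rho=e^{-3s_j|\xi|^2}$ satisfies $(1-\rho)^2\le1-\rho^2$ and $s_{j-1}|\xi|^2\rho^2\le1-\rho^2$. Hence, by Plancherel's theorem,

$$\|\tilde H_{j-1}-H_{j-1}\|^2\le D_j,\qquad s_{j-1}\|\nabla H_{j-1}\|^2\le D_j.\tag{3.10}$$

The overlap between siblings is

$$O_j:=\|\tilde H_{j-1}\|^2-\|H_j\|^2=\int_0^1\int_{\mathbb R^2}\sum_{J\in\mathcal I_{j-1}}\ \sum_{I\ne I'\subset J}h_Ih_{I'}\,dx\,d\alpha\ \ge0,$$

where the inner sum runs over ordered pairs of distinct children. Put $\sigma_0=1$ and $\sigma_j=(O_j+D_j)^{1/2}$ for $j\ge1$. Since $O_j-D_j=N_{j-1}(1)-N_j(1)$ telescopes, (3.5) yields

$$\sum_{j=0}^n\sigma_j^2\le2S_n.\tag{3.11}$$

*Step 2: Selecting the dominant child.* Let $e_I$ denote the unit coordinate vectors. For each $x$, define a linear isometry

$$\iota_j(x):\ell^2(\mathcal I_{j-1})\to\ell^2(\mathcal I_j),\qquad e_J\mapsto e_I,$$

where $I$ is the leftmost child of $J$ that maximizes $h_I(x)$. If $c_1\ge c_2,c_3,c_4\ge0$ and $R=c_2+c_3+c_4$, then

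$$|(c_1,c_2,c_3,c_4)-(c_1+R,0,0,0)|^2\le2R^2\le6c_1R\le3\sum_{i\ne i'}c_ic_{i'}.$$

Since the $h_I$ are nonnegative, this gives $\|H_j-\iota_j\tilde H_{j-1}\|^2\le3O_j$. Together with (3.10), we obtain

$$\|H_j-\iota_jH_{j-1}\|\le\sqrt{3O_j}+\sqrt{D_j}\le2\sigma_j.\tag{3.12}$$

*Step 3: Approximate subadditivity.* Fix $j$ and put $W(z)=\|H_j(\cdot+z)-H_j\|$. We claim that, for $1\le r\le j$ and $|z|\le2^{r-j}$,

$$W(2z)\le\sqrt2\,W(z)+14\Sigma,\qquad\text{where }\Sigma=\sum_{i=j-r+1}^j\sigma_i.\tag{3.13}$$

Let $\iota(x)=\iota_j(x)\cdots\iota_{j-r+1}(x)$. This isometry maps $e_J$, for $J\in\mathcal I_{j-r}$, to $e_{I(J,x)}$ with some $I(J,x)\subset J$. Define

$$V(x)=\iota(x)H_{j-r}(x),\qquad V^\pm(x)=\iota(x\pm z)H_{j-r}(x).$$

Iterating (3.12) gives $\|H_j-V\|\le2\Sigma$. By (3.10),

$$\|V^\pm-V(\cdot\pm z)\|=\|H_{j-r}-H_{j-r}(\cdot\pm z)\|\le|z|\,\|\nabla H_{j-r}\|\le\sigma_{j-r+1}\le\Sigma.$$

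It follows that

$$\|V^\pm-H_j(\cdot\pm z)\|\le3\Sigma,\qquad\|V^\pm-V\|\le W(z)+5\Sigma.$$

If $I(J,x+z)\ne I(J,x-z)$, then at least one of these two intervals differs from $I(J,x)$. Therefore, at every $x$,

$$|V^+-V^-|^2=2\sum_Jh_J(x)^2\,\mathbf 1_{\{I(J,x+z)\ne I(J,x-z)\}}\le|V^+-V|^2+|V-V^-|^2.$$

We conclude that

$$W(2z)=\|H_j(\cdot+z)-H_j(\cdot-z)\|\le\|V^+-V^-\|+6\Sigma\le\sqrt2\,(W(z)+5\Sigma)+6\Sigma,$$

which proves (3.13).

*Step 4: Iteration.* Put $b_j=\sum_{i=0}^{j+1}2^{(i-j)/2}\sigma_i$. Given $|z|\le1$, let $r_0\in\{0,\dots,j\}$ be the smallest integer with $|z|\le2^{r_0-j}$. By (3.10), $W(2^{-r_0}z)\le\sigma_{j+1}$. Applying (3.13) to $2^{r-1-r_0}z$ for $r=1,\dots,r_0$ gives

$$2^{-r_0/2}W(z)\le\sigma_{j+1}+14\sum_{r=1}^{r_0}2^{-r/2}\sum_{i=j-r+1}^j\sigma_i\le Cb_j.$$

For $|z|>1$, we use $W(z)\le2\|H_j\|\le1$ and $b_j\ge2^{-j/2}$. In both cases,

$$W(z)^2\le C(1+2^j|z|)\,b_j^2.$$

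For $a>1$, (3.9) now implies

$$N_j(1)-N_j(a)=\frac12\int_{\mathbb R^2}W(z)^2p_{2(a-1)s_j}(z)\,dz\le C\sqrt a\,b_j^2.$$

Young's convolution inequality and (3.11) give $\sum_{j<n}b_j^2\le CS_n$, and (3.8) follows. ∎

Because $\sqrt a$ grows more slowly than $a$, the lemma can also be used to estimate its own right-hand side.

**Proposition 3.4.** *For all $n\ge1$ and $a\ge1$,*

$$\sum_{j=0}^{n-1}\big[N_j(1)-N_j(a)\big]\le C\sqrt a\,\Big(1+\int_0^1A_\gamma(t,s_n)\,dt\Big).$$

*Proof.* By Lemma 3.3, it suffices to bound $S_n$ by a constant times the last factor. For $a_0\ge2$ and $v\ge0$, we have

$$e^{-v/4}-e^{-v}\le\frac6{a_0}(e^{-v}-e^{-a_0v})+a_0v^2e^{-v/4}.\tag{3.14}$$

Indeed, the left-hand side is at most $ve^{-v/4}$, which settles the case $a_0v\ge1$. If $a_0v\le1$, then $e^{-v}-e^{-a_0v}\ge(a_0-1)v/e\ge a_0v/6$.

Apply (3.14) with $v=v_j:=2s_j|\xi|^2$. By (3.6) and (3.8),

$$S_n-1\le\frac{6C_0}{\sqrt{a_0}}S_n+a_0\int\sum_{j=0}^{n-1}s_jF(s_j\tau)\,v_j^2e^{-v_j/4}\,d\varsigma.$$

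We fix $a_0=\max\{2,144C_0^2\}$ and absorb the first term on the right.

For $j<n$, we have $e^{-v_j/4}\le e^{-v_j/8}e^{-s_n|\xi|^2}$. Since the $v_j$ form a geometric sequence with ratio $\frac14$, the two bounds for $F$ give

$$\begin{aligned}\sum_js_jF(s_j\tau)v_j^2e^{-v_j/8}&\le\min\Big\{\frac1{|\xi|^2}\sum_jv_j^3e^{-v_j/8},\ \frac{8|\xi|^2}{\tau^2}\sum_jv_je^{-v_j/8}\Big\}\\&\le\frac{C|\xi|^2}{\tau^2+|\xi|^4}.\end{aligned}$$

Estimate (3.7) with $\epsilon=s_n$ completes the proof. ∎

## 4 State equation

We first recall the usual $L^1$-theory (compare [1, 3]), with short proofs for our notion of solution.

**Lemma 4.1.** *Let $w=\mathcal G[\nu-h]$, where $\nu\in\mathcal X$, $h\in L^1(\Omega_T)$, and $h\ge0$ on $\{w>0\}$. Then, for $0<t\le T$,*

$$\int_\Omega w^+(t)\,dx+\int_0^t\int_{\{w>0\}}h\,dx\,ds\le\|\nu^+\|_{\mathcal X}.$$

*Proof.* Let a subscript $\delta$ denote application of the Dirichlet semigroup $e^{\delta\Delta}$. This operator maps finite measures boundedly into the $L^2$-domain of the Dirichlet Laplacian. Hence $w_\delta\in W^{1,1}(0,T;L^2(\Omega))$ is a strong solution of

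$$\partial_tw_\delta-\Delta w_\delta+h_\delta=\nu_\delta,\qquad w_\delta(0)=0.$$

Test with $\chi_n(w_\delta)$, where $\chi_n(r)=\min\{nr^+,1\}$. The Laplacian contributes a nonnegative term, and the right-hand side contributes at most $\|\nu^+\|_{\mathcal X}$. Letting $\delta\to0^+$ and then $n\to\infty$ proves the claim. ∎

**Lemma 4.2.** *(a) Solutions are unique, and the set of data for which a solution exists is closed in $\mathcal X$.*

*(b) If $\exp(\mathcal G\mu^+)\in L^1(\Omega_T)$, then a solution with datum $\mu$ exists.*

*Proof.* Let $y,\tilde y$ be solutions with data $\mu,\tilde\mu$. Applying Lemma 4.1 to $\pm(y-\tilde y)$ gives

$$\|y-\tilde y\|_{L^1(\Omega_T)}\le T\|\mu-\tilde\mu\|_{\mathcal X},\qquad\|e^y-e^{\tilde y}\|_{L^1(\Omega_T)}\le\|\mu-\tilde\mu\|_{\mathcal X}.$$

These estimates imply (a).

For (b), put $g_n(r)=e^{\min\{r,n\}}-1$. This function is Lipschitz. The contraction principle in $L^1(\Omega_T)$, with an exponential weight in time, therefore gives a solution of $y_n=\mathcal G[\mu-g_n(y_n)]$. Since $g_n\ge-1$, we have $y_n\le T+\mathcal G\mu^+$. Thus $|g_n(y_n)|$ is bounded by the integrable function $1+\exp(T+\mathcal G\mu^+)$.

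Lemma 4.1, with $\nu=0$ and $h=g_{n+1}(y_{n+1})-g_n(y_n)$, shows that $y_{n+1}\le y_n$. The sequence is bounded in $L^1(\Omega_T)$, and by dominated convergence its limit is a solution. ∎

*Proof of Proposition 2.1.* Uniqueness is part of Lemma 4.2. Let $\mu$ be the right-hand side of (2.1).

*Step 1: Necessity.* Let $y$ be a solution. Then $y=\mathcal G\nu$, where $\nu=\mu-(e^y-1)\in\mathcal X$ has the same masses as $\mu$. For a.e. $t$, the semigroup property and Lemma 3.1 yield

$$\int_\Omega p_\epsilon^\Omega(\gamma_i(t),x')\,y(t,x')\,dx'=\frac{\eta_i(t)}{4\pi}A_{\gamma_i}(t,\epsilon)+o(\ln(1/\epsilon)).$$

Since $y\le\ln(1/\epsilon)+\epsilon e^y$, the left-hand side is at most $\ln(1/\epsilon)+(4\pi)^{-1}\|e^{y(t)}\|_{L^1(\Omega)}$ for $\epsilon<1$. Dividing by $\ln(1/\epsilon)$ gives (2.2) wherever $\eta_i(t)>0$. Elsewhere (2.2) is trivial.

*Step 2: Sufficiency.* Assume (2.2). By Lemma 4.2(a), we may replace $f_0$ by $\min\{f_0,n\}$ and $\eta_i$ by $(1-\frac1n)\min\{\eta_i,n\}$, with $n$ fixed. Put $\lambda=\sum_i\eta_i^+\delta_{\gamma_i}$ and $\beta=1-\frac1{2n}$. For $r\in\mathbb N$, let $E_r$ be the set of $t$ such that

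$$U_\epsilon\lambda(t,\gamma_i(t))\le\beta\ln(1/\epsilon)+r\quad\text{for all }i\text{ and }0<\epsilon\le1.$$

By (3.2), these sets increase to a set of full measure. Using Lemma 4.2(a) again, we may replace $\eta_i$ by $\eta_i\mathbf 1_{E_r}$. This only decreases $U_\epsilon\lambda$, so Proposition 3.2 gives $\exp(U_0\lambda)\in L^1(\Omega_T)$. For the modified datum, $\mathcal G\mu^+\le nT+U_0\lambda$, and Lemma 4.2(b) applies. ∎

## 5 Extremal paths and proofs of main results

The rescaling $\gamma\mapsto T^{-1/2}\gamma(T\,\cdot)$ preserves $Q_1$, $Q_2$, the $\frac12$-Hölder constant, and the distribution of $\theta_\gamma$. In Sections 5.1 and 5.2, we may therefore take $T=1$.

### 5.1 Proof of Theorem 2.2

Since $0\le A_\gamma(t,\epsilon)\le\ln(1/\epsilon)$, Fatou's lemma gives

$$\limsup_{n\to\infty}\frac1{n\ln4}\int_0^1A_\gamma(t,s_n)\,dt\le\int_0^1\theta_\gamma\,dt.\tag{5.1}$$

*Step 1: The exponential bound.* Let $q>q_1+q_2$. For small $s$, Jensen's inequality yields

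$$\int_s^1e^{-|\gamma(t)-\gamma(t-s)|^2/4s}\,dt\ge(1-s)\exp\Big(-\frac q{4(1-s)}\Big).$$

Integrating against $ds/s$ and using (5.1), we obtain $\int_0^1\theta_\gamma\,dt\ge e^{-q/4}$. We then let $q\downarrow q_1+q_2$.

*Step 2: The power bound.* Put $a_l=1+q_l$. There is $j_0$ such that

$$\int_s^1|\gamma^l(t)-\gamma^l(t-s)|^2\,dt\le a_ls\quad\text{for }0<s\le s_{j_0},\ l=1,2.$$

Let $j\ge j_0$. The measure $s_j^{-1}(1-|t-t'|/s_j)^+dt\,dt'$ on $(0,1)^2$ has mass $1-s_j/3\ge\frac23$. The integral against this measure of the sum in the exponent of $N_j(a_1,a_2)$ is at most $\frac14$. Using $e^{-u}\ge1-u$ and (3.5), we find

$$N_j(a_1,a_2)-N_j(a_1,9a_2)\ge\frac{\frac23-\frac14-\frac13}{8\pi\sqrt{a_1a_2}}=\frac1{96\pi\sqrt{a_1a_2}}.$$

Since $a_1,a_2\ge1$, we have for all $u_1,u_2\ge0$ that

$$e^{-a_1u_1-a_2u_2}(1-e^{-8a_2u_2})\le e^{-(u_1+u_2)}\big(1-e^{-(9a_2-1)(u_1+u_2)}\big).$$

By (3.6), this implies

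$$N_j(a_1,a_2)-N_j(a_1,9a_2)\le N_j(1)-N_j(9a_2).$$

Summing over $j_0\le j<n$ and applying Proposition 3.4 gives

$$\frac{n-j_0}{96\pi\sqrt{a_1a_2}}\le C\sqrt{a_2}\,\Big(1+\int_0^1A_\gamma(t,s_n)\,dt\Big).$$

Dividing by $n$ and using (5.1), we arrive at $\int_0^1\theta_\gamma\,dt\ge c\,a_1^{-1/2}a_2^{-1}$. ∎

### 5.2 Hilbert's curve and Brownian motion

We use the following properties of Hilbert's curve $\psi:[0,1]\to[0,1]^2$; see [17, Chap. 2]. For each $j$, it maps the $4^j$ closed $4$-adic intervals of length $4^{-j}$ onto the $4^j$ closed dyadic squares of side $2^{-j}$, one interval to each square. Consecutive intervals correspond to squares with a common side. It follows that $\psi$ carries Lebesgue measure to Lebesgue measure and that

$$|\psi(t)-\psi(t')|^2\le20|t-t'|.\tag{5.2}$$

**Proposition 5.1.** *Let $L_1\ge L_2\ge0$ and $\gamma=(L_1\psi^1,L_2\psi^2)$. Then*

$$\theta_\gamma(t)\le C(1+L_1)^{-1}(1+L_2)^{-2}\quad\text{for a.e. }t.$$

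*Proof.* For a.e. $t$, the point $x=\psi(t)$ lies, for each $j$, in the interior of a dyadic square $R_j$ of side $2^{-j}$. Let $j\ge1$ and $4^{-j}<s\le\min\{4^{1-j},t\}$. Then $t$ and $t-s$ belong to different $4$-adic intervals of length $4^{-j}$. Hence $\psi(t-s)$ is not in the interior of $R_j$. By (5.2), it also lies within distance $9\cdot2^{-j}$ of $x$.

We use $4^{j-1}\le1/s\le4^j$ and change variables through the measure-preserving map $\psi$. The contribution of these values of $s$ to $A_\gamma$ is then at most $\Phi(2^jx\bmod1)$, where

$$\Phi(w)=\int_{[-9,9]^2}\mathbf 1_{\{w+z\notin(0,1)^2\}}\,e^{-(L_1^2z_1^2+L_2^2z_2^2)/16}\,dz.$$

Thus $A_\gamma(t,4^{-n})\le\sum_{j=1}^n\Phi(2^jx\bmod1)$. The doubling map of the two-dimensional torus is ergodic. Birkhoff's theorem therefore gives, for a.e. $t$,

$$\theta_\gamma(t)\ln4\le\int_{[0,1]^2}\Phi\,dw\le\int_{[-9,9]^2}(|z_1|+|z_2|)\,e^{-(L_1^2z_1^2+L_2^2z_2^2)/16}\,dz.$$

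The last integral is at most

$$\frac C{(1+L_1)(1+L_2)}\Big(\frac1{1+L_1}+\frac1{1+L_2}\Big).\qquad∎$$

**Proposition 5.2.** *Let $\gamma=(\sqrt{q_1}B^1,\sqrt{q_2}B^2)$. Almost surely, $Q_l(\gamma)\le q_l$ for $l=1,2$, and*

$$\theta_\gamma(t)=\big[(1+q_1/2)(1+q_2/2)\big]^{-1/2}\quad\text{for a.e. }t.$$

*Proof.* The bound on $Q_l$ is Lemma A.1. Extend $B$ to a two-sided Brownian motion and fix $t$. The process $X_u=e^{u/2}(B_t-B_{t-e^{-u}})$ is a stationary ergodic Ornstein–Uhlenbeck process with standard Gaussian marginals. Moreover,

$$A_\gamma(t,\epsilon)=\int_{\ln(1/t)}^{\ln(1/\epsilon)}\exp\Big(-\frac{q_1(X_u^1)^2+q_2(X_u^2)^2}4\Big)du.$$

By the ergodic theorem, $\theta_\gamma(t)$ equals the expectation of the integrand almost surely, and this expectation is the stated number. Fubini's theorem finishes the proof. ∎

### 5.3 Proofs of Theorem 2.3 and Corollary 2.4

*Proof of Theorem 2.3.* Both upper bounds follow from Theorem 2.2, because $\operatorname{ess\,sup}\theta_\gamma\ge T^{-1}\int_0^T\theta_\gamma\,dt$.

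For the lower bounds, take a square $x_*+[0,\delta]^2\subset\Omega$ and define the folding map

$$\Pi(x)=x_*+\big(\operatorname{dist}(x^1+\tfrac\delta2,2\delta\mathbb Z),\ \operatorname{dist}(x^2+\tfrac\delta2,2\delta\mathbb Z)\big).$$

It is $1$-Lipschitz in each coordinate, so it increases neither $Q_l$ nor the Hölder constant. It is an isometry near every point with no coordinate in $\delta(\mathbb Z+\frac12)$.

The paths of Section 5.2, rescaled to $(0,T)$, are continuous and pass through such points for a.e. $t$ (almost surely in the Brownian case). Since $\theta_\gamma(t)$ depends only on the increments near $t$, we have $\theta_{\Pi\circ\gamma}=\theta_\gamma$ a.e.

For (a), apply Proposition 5.1 with $L_l=\sqrt{q_l/20}$. By (5.2), this path satisfies $Q_l\le q_l$. For (b), apply Proposition 5.2. Expanding the two bounds in (b) at zero gives the asymptotic formula. ∎

*Proof of Corollary 2.4.* The restriction of $\gamma_i$ to any subinterval satisfies $Q_1,Q_2\le L^2$ and has the same function $\theta_{\gamma_i}$ there. By Theorem 2.2, the mean of $\theta_{\gamma_i}$ over every subinterval is at least $c(1+L)^{-3}$. Lebesgue's differentiation theorem gives the same bound a.e., and Proposition 2.1 yields the estimate for $\eta_i$. For the converse, use the folded Hilbert curve with $L_1=L_2=L/\sqrt{20}$. ∎

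## 6 Conclusions

The threshold $4\pi$ persists for every path with vanishing mean quadratic variation, and it can be exceeded under any positive bound on that variation. The largest constant mass has the order $(1+q_1)^{1/2}(1+q_2)$, and this order can be reached inside an arbitrarily small square. Brownian motion is optimal to first order for small bounds, while a space-filling motion is better by an unbounded factor when both bounds are large. We do not know whether $M(q,q)/q^{3/2}$ converges as $q\to\infty$, or whether the supremum in (P) is attained in general.

## Appendix A. Mean quadratic variation of Brownian motion

The following fact is standard (compare [16]).

**Lemma A.1.** *For a two-sided real Brownian motion $B$, let $Y(s)=\int_0^1|B_t-B_{t-s}|^2dt$. Almost surely, $Y(s)/s\to1$ as $s\to0^+$.*

*Proof.* We have $\mathbb E\,Y(s)=s$. Increments over disjoint intervals are independent, so $\operatorname{Var}Y(s)\le4s^3$. Chebyshev's inequality and the Borel–Cantelli lemma give the limit along $s=n^{-2}$.

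Almost surely, $B$ is $\frac25$-Hölder continuous on $[-1,1]$, and hence so is $\sqrt Y$ on $[0,1]$. Its oscillation on $[(n+1)^{-2},n^{-2}]$ is therefore $O(n^{-6/5})=o(n^{-1})$, which gives the full limit. ∎
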